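# Gaussian least squares approximation for smooth diffusions with up to $T^{1-\varepsilon}$ parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elastic-Net estimators for discretely observed diffusions treat an initial estimator and an information matrix as if they came from a Gaussian linear regression. We construct a randomized initial estimator for which this is asymptotically true in total variation. The total number of drift and diffusion parameters may be $T^\nu$ for any $\nu<1$, where $T$ is the time horizon. The covariance matches the inverse information matrix up to a factor $1+o(1)$ in every direction. The coefficients may be nonlinear in the parameters, and the covariates may have unknown dynamics with feedback.

We assume stationarity, exponential mixing, smooth coefficients with dimension-free moment bounds, high-frequency sampling and a preliminary estimator with a polynomial rate. The result yields asymptotic false discovery control for Elastic-Net selection with knockoffs, with no sparsity or signal strength condition. The quasi-likelihood estimator can fail for every $\nu>1/2$, and the exponent $1$ cannot be reached in general.

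## 1. Introduction

Penalization is a standard way of finding the relevant terms of a stochastic differential equation
$$\mathrm dY_t=b(X_t,\alpha)\,\mathrm dt+\sigma(X_t,\beta)\,\mathrm dW_t,\qquad \theta=(\alpha,\beta)\in\mathbb R^{\mathsf p}\times\mathbb R^{\mathsf q}. \tag{1}$$
Here $X$ is an ergodic diffusion sampled with step $\Delta$ up to time $T=n\Delta$, and $Y$ consists of some or all of its coordinates. The least squares approximation of Wang and Leng [15] was adapted to this setting in [4] and [14]. Given an initial estimator $\tilde\theta_n$ and an information matrix $\hat G_n$, one minimizes
$$|\hat G_n^{1/2}(\theta-\tilde\theta_n)|^2+\mathrm{pen}(\theta). \tag{2}$$

De Gregorio, Frisardi, Iafrate and Iacus [3] use an adaptive Elastic-Net penalty in (2) to handle strongly correlated coordinates. They obtain oracle properties in fixed dimension. They also discuss consistency when $\mathsf p=O(T^{\nu_1})$ and $\mathsf q=O(n^{\nu_2})$, with $\nu_1,\nu_2<1$. Their distribution theory rests on the asymptotic normality of $\tilde\theta_n$, that is, on the regression model
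$$\hat G_n^{1/2}\tilde\theta_n=\hat G_n^{1/2}\theta_0+Z,\qquad Z\sim N(0,I)\text{ independent of }\hat G_n. \tag{3}$$
Selection and tuning depend discontinuously on all coordinates of $\tilde\theta_n$. In growing dimension one therefore wants (3) for the whole vector and for all events.

The available results are of a different kind. For independent data, the usual normal approximation of likelihood estimators requires the squared dimension to be small relative to the sample size [13], [6]. For continuously observed diffusions with drift linear in the parameter, [11] proves normality of scalar projections of the adaptive Lasso, under a square-root type restriction on the support size. In linear time series regression, feedback biases least squares, and corrections for individual contrasts are given in [12] and [5]. Scalar functionals of independent data can be estimated efficiently beyond the square-root range [9]. In the same range, [8] approximates posterior densities by polynomial images of a Gaussian law. Local equivalence of continuously observed diffusions with Gaussian experiments is proved in [2] for fixed state dimension and smooth nonparametric drift.

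We prove that (3) can be achieved in total variation, with asymptotically no loss of information, when $\mathsf p+\mathsf q\le T^\nu$ and $\nu<1$. The conditions are exponential mixing, infinite smoothness in $\theta$ with dimension-free moments, regularity in time, and a rough preliminary estimator. For a fixed number of modelled equations, the sampling condition is the classical $n\Delta^2\to0$. We know of no earlier result of this kind for nonlinear drift and diffusion parameters beyond the square-root range. We do not cover $\mathsf q$ between $T$ and $n$.

The main step estimates a vector-valued polynomial of a Gaussian mean so that the error is again Gaussian, to any prescribed order. Applied on successive time windows, it removes the effects of nonlinearity and feedback together. Several ingredients are borrowed:

- Unbiased estimation by Hermite polynomials goes back to [7]. Its analogue with sample splitting is used in [9].
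- Order-by-order changes of variables are classical in normal form theory, and are used in high dimension in [8].
- Completing the bracket of a martingale with independent noise is a standard device in martingale limit theory.

Section 2 gives the assumptions and the estimator, and Section 3 its properties. Section 4 treats Elastic-Net selection. Section 5 shows the limits of quasi-likelihood and of the dimension range. The proofs are in Section 6.

## 2. Definition of the initial estimator from discrete observations

Let $X$ be a stationary diffusion in $\mathbb R^d$. It is adapted to, and Markov for, the filtration $(\mathcal F_t)$ generated by $X_0$ and an independent multidimensional Brownian motion $W$. Its first $d_0\le d$ coordinates $Y$ solve (1) at $\theta_0\in\Theta=\Theta_\alpha\times\Theta_\beta$, a convex set. The equations of the other coordinates are unknown, and they may depend on $Y$ and share its noise. The case $d_0=d$ is the model of [3], started at stationarity.

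We observe $X$ at $t_i=i\Delta$, $0\le i\le n$. The whole model may depend on $n$, but constants denoted by $C$ do not. Set $\mathsf m=\mathsf p+\mathsf q$ and
$$A_n=\mathrm{diag}(T^{-1/2}I_{\mathsf p},\,n^{-1/2}I_{\mathsf q}),\qquad D=\sqrt T A_n=\mathrm{diag}(I_{\mathsf p},\sqrt\Delta\, I_{\mathsf q}).$$
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\xi\|_l=(\mathbb E|\xi|^l)^{1/l}$.

Assume that $\Sigma=\sigma\sigma^\top$ is positive definite and that $\chi(x,\theta)=(b(x,\alpha),\Sigma(x,\beta))$ is infinitely differentiable in $\theta$. On pairs made of a vector and a symmetric matrix, define
$$\langle(a,A),(a',A')\rangle_{x,\beta}=a^\top\Sigma^{-1}a'+\tfrac12\mathrm{tr}(\Sigma^{-1}A\Sigma^{-1}A'),\qquad \Sigma=\Sigma(x,\beta).$$
Inside $\|\cdot\|_l$, a pair is measured in this norm at the current state and at $\beta_0$. Define block-diagonal symmetric matrices and a norm by
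$$u^\top\gamma(x,\theta)u=|\partial_\theta\chi(x,\theta)[u]|^2_{x,\beta},\qquad \Gamma=\mathbb E\gamma(X_0,\theta_0),\qquad |u|_\Gamma^2=u^\top\Gamma u.$$
Thus $\Gamma$ is the information matrix of the quasi-likelihood of (1). For $d_0=d$ it is the asymptotic Fisher information. We assume that it is nonsingular, write $\Sigma_0=\Sigma(X_0,\beta_0)$, and impose the following conditions.

- **A1** (Dimension and sampling). $T\to\infty$, $d_0^2n\Delta^2\to0$, and $\mathsf m\le T^\nu$ for a fixed $\nu\in(0,1)$.
- **A2** (Mixing). The absolute regularity coefficient of $X$ at lag $t$ is at most $T^Ce^{-t/C}$.
- **A3** (Smoothness). For all $k,l\ge1$ and all $\theta\in\Theta$ with $|\theta-\theta_0|_\Gamma\le1/C$,
$$\|\partial_\theta^k\chi(X_0,\theta)[u_1,\dots,u_k]\|_l\le C_{k,l}\prod_j|u_j|_\Gamma,\qquad \mathbb E\|\Sigma_0^{1/2}\Sigma(X_0,\beta)^{-1}\Sigma_0^{1/2}\|^l\le C_l.$$
- **A4** (Regularity in time). Put $\bar b_t=\Sigma_0^{-1/2}b(X_t,\alpha_0)$ and $\bar\sigma_t=\Sigma_0^{-1/2}\sigma(X_t,\beta_0)$. For $t\le1$ and all $l$,
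$$\|\bar b_0\|_l\le C_l\sqrt{d_0},\qquad \|\bar b_t-\bar b_0\|_l+\|\bar\sigma_t-\bar\sigma_0\|_l\le C_l\sqrt{d_0t},\qquad \|\mathbb E[\bar\sigma_t\bar\sigma_t^\top-I\mid\mathcal F_0]\|_l\le C_ld_0t.$$
- **P** (Preliminary estimator). For a known $\eta\in(0,(1-\nu)/2]$, an estimator $\check\theta\in\Theta$ based on the observations up to time $T/\log T$ satisfies $|D^{-1}(\check\theta-\theta_0)|_\Gamma=o_p(T^{-\eta})$.

Proposition 2 derives P from an identifiability condition.

*Remark 1.* The assumptions are invariant under invertible linear changes of $\alpha$ and of $\beta$. They put no bound on the condition number of $\Gamma$. On the other hand, A3 bounds all moments by the second one, which excludes sharply localized bases.

*Remark 2.* A first example is the nonlinear stochastic regression with $X=(Y,X')$ and $d_0=1$:
$$\mathrm dY_t=\{\varphi_1(a^\top X'_t)-\kappa Y_t\}\,\mathrm dt+\varphi_2(\beta^\top X'_t)\,\mathrm dW^0_t,\qquad \mathrm dX'_t=-X'_t\,\mathrm dt+\Lambda^{1/2}\mathrm dW'_t. \tag{4}$$
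Here $\alpha=(a,\kappa)$, the noises are independent, and $\Lambda$ is any positive definite matrix. Let $\varphi_1,\varphi_2$ have bounded derivatives of every positive order and nowhere vanishing first derivatives. Let $\kappa$ and $\varphi_2$ take values in $[1/C,C]$, and let $|\Lambda^{1/2}a|+|\Lambda^{1/2}\beta|\le C$.

Then $\Gamma$ is comparable to $\mathrm{diag}(\Lambda,1,\Lambda)$. Conditions A3–A4 follow from Itô's formula and the moments of scalar Gaussian projections. For A2, first couple $X'$, which takes time of order $\log d$, and then use that $Y$ is Gaussian given $X'$.

With $d_0=d\le T^C$, conditions A2–A4 also hold for $\mathrm dX=-A(\alpha)X\,\mathrm dt+\Sigma(\beta)^{1/2}\mathrm dW$, where $A$ and $\Sigma$ are injective linear maps. It suffices that at $\theta_0$ we have $\|A\|\le C$ and that the eigenvalues of $A+A^\top$ and $\Sigma$ lie in $[1/C,C]$.

We now construct the estimator. Put
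$$\rho=T^{-\eta},\qquad K=\lceil1/\eta\rceil,\qquad \delta=d_0\sqrt{n\Delta^2},\qquad \epsilon=\delta+1/\log T.$$

**Windows.** Divide $[0,T]$ into consecutive windows $B_{-1},B_0,\dots,B_K$, separated by gaps of duration $\log^2T$. Each window has duration $T/\log T$, except $B_K$, which takes the remaining time. Prescribed durations are rounded up to multiples of $\Delta$. Let $L_k$ be the duration of $B_k$, and let $\mathrm{av}_k$ be the average over the indices $i$ with $[t_i,t_{i+1}]\subset B_k$.

**Local coordinates.** Compute $\check\theta$ on $B_{-1}$. Set $\hat\Gamma=\mathrm{av}_0\,\gamma(X_{t_i},\check\theta)$, replaced by $I$ if it is singular. Define
$$\theta(h)=\check\theta+\rho D\hat\Gamma^{-1/2}h,\qquad \mu_i(\theta)=\big(b(X_{t_i},\alpha),\ \Delta^{-1/2}\Sigma(X_{t_i},\beta)\big),$$
$$f_i(h)=\frac{\mu_i(\theta(h))-\mu_i(\check\theta)}{\rho},\qquad U_i=\big(Y_{t_{i+1}}-Y_{t_i},\ \Delta^{-1/2}(Y_{t_{i+1}}-Y_{t_i})^{\otimes2}\big).$$

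**Scores.** Define a linear map $\phi_i$ from pairs to $\mathbb R^{\mathsf m}$ by $u^\top\phi_i(a)=\langle\partial_hf_i(0)[u],a\rangle_{X_{t_i},\check\beta}$. The standardized quasi-score is $\psi_i=\phi_i(U_i-\Delta\mu_i(\check\theta))$. For $k\ge1$, set
$$S_k=(\rho\Delta)^{-1}\mathrm{av}_k\,\psi_i,\qquad \hat V_k=\Delta^{-1}\mathrm{av}_k\,\psi_i\psi_i^\top.$$
Write the Taylor polynomial of degree $K$ of $h\mapsto\mathrm{av}_k\,\phi_i(f_i(h))$ at $0$ as $h+\rho Q_k(h)$.

**Recursion.** Put
$$\tau_k=(\rho\sqrt{L_k})^{-1},\qquad s_k^2=(1+2\epsilon)\tau_k^2,\qquad \lambda_k=\sqrt\epsilon\,\tau_k/s_{k-1}.$$
Let $F^{(k)}$ be the explicit polynomial that Lemma 8 associates with $Q_k/\lambda_k$ and $s_{k-1}$. Draw independent vectors $Z_k\sim N(0,I)$ and $g_k\sim N(0,s_{k-1}^2I)$. Starting from $y_0=0$, define for $1\le k\le K$
$$y_k=S_k+\tau_k\big((1+\epsilon)I-\hat V_k\big)_+^{1/2}Z_k-\lambda_k\big\{g_k+\rho F^{(k)}(y_{k-1},g_k)\big\}. \tag{5}$$
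The first term is a one-step estimator. The second completes its martingale error to a Gaussian vector. The third subtracts an estimate of the remaining error, and this estimate is itself nearly Gaussian. Finally, set
$$\tilde\theta_n=\theta\big(y_K+\sqrt\epsilon\,\tau_KZ_{K+1}\big),\qquad \hat G_n=\frac{L_K}{1+3\epsilon}\,D^{-1}\hat\Gamma D^{-1}. \tag{6}$$

## 3. Theoretical properties of the estimator

Let $\mathbf X^\circ$ denote the observations in $B_{-1}\cup B_0$. They determine the block-diagonal matrix $\hat G_n$.

**Theorem 1** (Gaussian reduction). *Under A1–A4 and P, the pair (6) has the following properties.*

*(i) (Full information)* $\ \|\Gamma^{-1/2}A_n\hat G_nA_n\Gamma^{-1/2}-I\|\to0$ *in probability.*

*(ii) (Normality in total variation) If $Z\sim N(0,I_{\mathsf m})$ is independent of the data, then*
$$d_{\mathrm{TV}}\Big((\mathbf X^\circ,\tilde\theta_n),\ (\mathbf X^\circ,\theta_0+\hat G_n^{-1/2}Z)\Big)\longrightarrow0.$$

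*Remark 3.* The theorem holds along every sequence of models satisfying the assumptions. It is therefore uniform over classes on which they hold uniformly. The covariance in (ii) is $\hat G_n^{-1}$. We do not claim that it can be replaced by $A_n\Gamma^{-1}A_n$, because in high dimension a factor $1+o(1)$ can be visible in total variation.

**Proposition 2** (Existence of a preliminary estimator). *Assume A1–A4, with A3 valid on all of $\Theta$. Suppose that $n$, $\|\Gamma\|$ and $\sup_\Theta|\theta|$ are at most $T^C$. Suppose also that, for a known $\beta_*\in\Theta_\beta$,*
$$\mathbb E|\chi(X_0,\theta)-\chi(X_0,\theta_0)|^2_{X_0,\beta_*}\ge|\theta-\theta_0|_\Gamma^2/C\qquad\text{for all }\theta\in\Theta.$$
*Then P holds for every $\eta<(1-\nu)/8$.*

*Remark 4.* Given $\check\theta$ and the derivatives of the coefficients, (6) requires polynomially many operations, with a degree that grows with $1/\eta$. The estimator in Proposition 2 uses an exhaustive search and serves only to show existence.

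For drifts affine in the parameter there is a converse. Almost the whole experiment can be rebuilt from the regression.

**Theorem 3** (Reconstruction). *Assume A1–A4 and P, with $d_0=d$ and known $\sigma$. Let $b$ be affine in $\alpha$, and let $b(\cdot,\alpha)$ and $\sigma$ be Lipschitz. There is a Markov kernel, not depending on $\alpha_0$, that maps $(X_0,\hat G_n,\tilde\alpha_n)$ to a path whose law is within $o(1)$ in total variation of the law of $(X_t)_{t\le(1-\sqrt\epsilon)T}$.*

## 4. Elastic-Net selection

The adaptive weights and the coefficient path of [3] are functions of $(\hat G_n,\tilde\theta_n)$. So is any tuning rule based on (2). Theorem 1 covers all of them jointly, and it also allows the selection to be calibrated.

Append $\mathsf m$ zero rows to the design $\hat G_n^{1/2}$, and $\mathsf m$ independent standard normal entries to the response $\hat G_n^{1/2}\tilde\theta_n$. Normalize the columns and form the fixed-design knockoffs of [1]. Fit an unweighted Elastic-Net to the $2\mathsf m$ columns, with positive tuning constants depending only on $\hat G_n$. Let $w_j$ be the absolute coefficient of column $j$ minus that of its knockoff. For a level $\mathsf a\in(0,1)$, select $\hat J=\{j:w_j\ge\hat t\}$, where $\hat t$ is the smallest nonzero $t\in\{|w_j|\}$ such that
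$$1+\#\{j:w_j\le-t\}\le\mathsf a\,\#\{j:w_j\ge t\}.$$
If there is no such $t$, put $\hat J=\emptyset$.

**Corollary 4.** *Assume A1–A4 and P.*

*(i) Uniformly over all possibly randomized procedures based on $(\hat G_n,\tilde\theta_n)$, the law of the output is within $o(1)$ in total variation of its law in the regression (3).*

*(ii) The selection above satisfies*
$$\limsup_{n\to\infty}\ \mathbb E\,\frac{\#\{j\in\hat J:\theta_{0,j}=0\}}{\max(\#\hat J,1)}\le\mathsf a.$$

Part (ii) treats drift and diffusion coefficients together. It requires no sparsity, minimal signal strength or irrepresentability condition.

## 5. Limits on the dimension

Consider the linear stochastic regression model of [3] with independent regressors:
$$\mathrm dY_t=(a^\top X'_t-\kappa Y_t)\,\mathrm dt+\mathrm dW^0_t,\qquad \mathrm dX'_t=-X'_t\,\mathrm dt+\mathrm dW'_t. \tag{7}$$

**Theorem 5.** *Consider the stationary model (7), with $T\to\infty$ and $n\Delta^2\to0$.*

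*(i) Let $\alpha=(a,\kappa)$ have true value $(0,1)$. If $\mathsf p/\sqrt T\to\infty$ and $\mathsf p\le T^\nu$ with $\nu<1$, the quasi-likelihood estimator satisfies*
$$\tilde\kappa^{(QL)}-1=(1+o_p(1))\,\mathsf p/T.$$
*In particular, $\sqrt T(\tilde\kappa^{(QL)}-1)\to\infty$ in probability.*

*(ii) Let $\kappa=1$ be known, $\alpha=a$, and $\mathsf p/T\to c\in(0,\infty)$. For a sufficiently large constant $R$, no estimator has both properties of Theorem 1 along all sequences with $|a|\le R$. This remains true for randomized estimators that use the continuous path.*

Part (i) is a high-frequency version of the feedback bias found in [12]. It shows that the usual initial estimator must be modified beyond the square-root range.

## 6. Proofs

Put $N=\rho^2T$, so that $\mathsf m\le N\le T$. For large $n$ we have $d_0\sqrt\Delta\le T^{-1/2}\le\rho$. We write $\xi\prec a$, or $\xi=O_\prec(a)$, if $|\xi|=O_p(T^{c}a)$ for every $c>0$. For deterministic $\xi$ this means $|\xi|\le T^{o(1)}a$.

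### 6.1. Polynomials with empirical coefficients

The coefficients of $Q_k$ can have large norms when $\mathsf m\gg\sqrt T$. We control them through cumulants instead.

A tensor is a multilinear form on $\mathbb R^{\mathsf m}$. Its norm is the supremum of its absolute value over unit arguments. A finite family of random tensors of fixed orders is *tame* if, for each $j\ge1$,
$$\sup\big|\mathrm{cum}(\mathsf A_1[\mathbf u_1],\dots,\mathsf A_j[\mathbf u_j])\big|\prec N^{1-j}.$$
The supremum is over members of the family and tuples $\mathbf u_1,\dots,\mathbf u_j$ of deterministic unit vectors. We always adjoin the identity matrix to the family.

A *diagram* is a finite graph, with loops and multiple edges allowed. Some vertices of degree one, called leaves, carry vector variables. Every other vertex carries a tensor of the family, with one slot for each half-edge. The value of the diagram is the contraction along all edges, multiplied by $N^{-c}$, where
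$$c=\#\text{edges}-\#\text{vertices}+\#\text{components}$$
is the number of independent cycles.

A scalar polynomial is *admissible* if it is a linear combination of a fixed finite list of diagrams, with deterministic coefficients $\prec1$. A vector polynomial $P$ is admissible if $u^\top P$ has such a representation with exactly one $u$-leaf in each diagram. We write $\mathrm{Lap}$ for the Laplacian.

**Lemma 6.** *Fix a tame family and $s^2\prec1/N$.*

*(i) Admissibility is preserved by sums, products, inner products and substitution. It is also preserved by $\nabla$, $s^2\mathrm{div}$ and $s^2\mathrm{Lap}$ in any one variable.*

*(ii) For a fixed diagram and fixed $l$, the $L^l$ norm of its value is at most $T^{o(1)}\prod_j|w_j|$, uniformly in the deterministic leaf vectors $w_j$.*

*(iii) Let $P$ be admissible. Let $(w,e)$ be independent of the tensors, with $w\prec1$ and $e\prec a$ for a deterministic $a\le2$. Then $P(w)\prec1$ and $P(w+e)-P(w)\prec a$.*

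*Proof.* (i) A product is a disjoint union, and a gradient relabels one leaf. The other operations merge two leaves into a vertex carrying the identity. For inner products and substitution, the two leaves lie in different components, so $c$ is unchanged. For $\mathrm{div}$ and $\mathrm{Lap}$, the number $c$ increases by at most one, and the factor $s^2$ compensates for this.

(ii) An even power of a diagram is a diagram, so it suffices to bound expectations with unit leaves. Apply the moment–cumulant formula. Each partition $\pi$ of the tensor vertices contributes a deterministic network, in which every block $b\in\pi$ is merged into one vertex. That vertex carries the cumulant tensor, whose norm is $\prec N^{1-|b|}$. The merged graph has
$$c'\le c+\sum_{b\in\pi}(|b|-1)$$
independent cycles.

Choose a spanning forest and fix the summation indices of the other $c'$ edges. There are $\mathsf m^{c'}$ choices, and each gives a forest with unit leaves. Contracting from the leaves inwards bounds its value by the product of the tensor norms. The contribution of $\pi$ is therefore
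$$\prec N^{-c}\,\mathsf m^{c'}\prod_{b\in\pi}N^{1-|b|}\le1.$$

(iii) Condition on $(w,e)$ and apply (ii) to the squared norms. By multilinearity, $P(w+e)-P(w)$ is a sum of diagrams that each have an $e$-leaf. ∎

**Lemma 7.** *Consider finitely many tensors $\mathsf A(x)$ with $\sup_{\mathbf u}\|\mathsf A(X_0)[\mathbf u]\|_l\le C_l$ for every $l$. Let $\bar{\mathsf A}$ be their discrete or continuous time averages over a window of duration at least $T/\log T$. Then the family of all $\bar{\mathsf A}$ and $\rho^{-1}(\bar{\mathsf A}-\mathbb E\bar{\mathsf A})$ is tame. For a symmetric matrix, $\|\bar{\mathsf A}-\mathbb E\bar{\mathsf A}\|\prec\rho$.*

*Proof.* The case $j=1$ is immediate. For $j\ge2$, expand the cumulant of the averages as an average over $j$-tuples of times.

Suppose the ordered times have a gap longer than $\log^2T$. Making the two sides of the gap independent makes the cumulant zero. By A2 and Cauchy–Schwarz, it changes each mixed moment by less than any power of $1/T$. The other tuples have bounded cumulants and form a proportion $O((\log^3T/T)^{j-1})$.

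The cumulant of the averages is thus $\prec T^{1-j}$. Tameness follows from $\rho^{-j}T^{1-j}\le N^{1-j}$.

For a symmetric matrix $\mathsf B$ in a tame family, $N^{-1}\mathrm{tr}\,\mathsf B^{2l}$ is a diagram. Hence $\mathbb E\|\mathsf B\|^{2l}\prec N$ for every $l$, which gives $\|\mathsf B\|\prec1$. ∎

### 6.2. Estimating a polynomial with Gaussian error

**Lemma 8.** *Let $Q$ be an admissible vector polynomial and $0<s^2\prec1/N$. There is an admissible vector polynomial $F(y,g)$, determined by $Q,s,\rho,K$, with the following property. Let $|h|\le1$ be deterministic. Let $x,g$ be independent $N(0,s^2I)$ vectors, independent of the tensors. Then*
$$g+\rho F(h+x,g)=\rho Q(h)+g^*+O_\prec(\rho^{K+1}).$$
*Here $g^*$ is a function of $x,g,h$ and the tensors, and its law given the tensors is exactly $N(0,s^2I)$.*

*Proof.* Let $\mathbb E_x$ denote integration over $x$. On polynomials, the operators $H^\pm=\exp(\pm s^2\mathrm{Lap}/2)$ are finite sums, and they preserve admissibility. They satisfy
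$$\mathbb E_xP(x)=(H^+P)(0),\qquad \mathbb E_x(H^-P)(h+x)=P(h).$$
The operator $\mathcal L=x\cdot\nabla_x-s^2\mathrm{Lap}_x$ satisfies $\mathcal LH_x^-=H_x^-(x\cdot\nabla_x)$.

*Measure-preserving vector fields.* Let $v(x,g,h)$ be an admissible vector polynomial with $\mathbb E_xv=0$. The part of $H_x^+v$ of degree zero in $x$ vanishes. Divide its part of degree $j$ by $j$, and apply $H_x^-$. This gives an admissible $w$ with $\mathcal Lw=v$. Define a vector field in $(x,g)$ by
$$\mathcal V[v]=\big(-\nabla_x(g\cdot w-s^2\mathrm{div}_gw),\ v\big).$$
Both components are admissible. Its Gaussian divergence vanishes:
$$(x,g)\cdot\mathcal V[v]-s^2\mathrm{div}\,\mathcal V[v]=-\mathcal L(g\cdot w-s^2\mathrm{div}_gw)+g\cdot v-s^2\mathrm{div}_gv=0. \tag{8}$$
We let vector fields act on functions by differentiation. In particular, $\mathcal V[v]g=v$.

*Construction of $F$.* Put $P_1=Q(h)$. Given $P_j(x,g,h)$, define
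$$F_j(y,g)=\big(H_h^-\mathbb E_xP_j\big)\big|_{h=y},\qquad v_j=F_j(h+x,g)-P_j,\qquad \mathcal V_j=\mathcal V[v_j].$$
This is legitimate because $\mathbb E_xv_j=0$. Let $P_{j+1}$ be the coefficient of $z^{j+1}$ in the formal series $\exp(z\mathcal V_1+\dots+z^j\mathcal V_j)\,g$. All these polynomials are admissible by Lemma 6. Set
$$F=\sum_{j=1}^K\rho^{j-1}F_j,\qquad \mathcal V=\sum_{j=1}^K\rho^j\mathcal V_j.$$
Note that $F$ does not depend on $h$.

In the series $\exp(\sum_jz^j\mathcal V_j)g$, the coefficient of $z$ is $F_1(h+x,g)-Q(h)$. For $2\le j\le K$, the coefficient of $z^j$ is $v_j+P_j=F_j(h+x,g)$. Hence, for an admissible $P$,
$$\sum_{j=0}^K\frac{\mathcal V^jg}{j!}=g+\rho F(h+x,g)-\rho Q(h)+\rho^{K+1}P. \tag{9}$$

*The flow.* Fix $h$ and the tensors. Let $\mathsf g$ be the law of $(x,g)$, and let $\Phi_t$ be the local flow of $\mathcal V$. By (8) and Liouville's formula, the image of $\mathsf g$ under $\Phi_t$, restricted to the domain of $\Phi_t$, is at most $\mathsf g$. The expected length of a trajectory up to time $1$ or explosion is therefore at most $\int|\mathcal V|\,\mathrm d\mathsf g<\infty$. Thus almost no trajectory explodes by time $1$, and $\Phi_t$ preserves $\mathsf g$ for $t\le1$.

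It follows that $g^*=g\circ\Phi_1$ has law $N(0,s^2I)$. By Taylor's formula, $g^*$ differs from the left side of (9) by
$$\int_0^1\frac{(1-t)^K}{K!}\,(\mathcal V^{K+1}g)\circ\Phi_t\,\mathrm dt.$$
By invariance, the expected norm of this remainder is at most $\mathbb E|\mathcal V^{K+1}g|$. Now $\rho^{-K-1}\mathcal V^{K+1}g$ is admissible, and all moments of $|x|$ and $|g|$ are $\prec1$. Lemma 6 therefore bounds both this remainder and the last term of (9) by $O_\prec(\rho^{K+1})$. ∎

### 6.3. Increments

Put $\zeta_i=\sigma(X_{t_i},\beta_0)(W_{t_{i+1}}-W_{t_i})$ and
$$U_i^0=\big(\zeta_i,\ \Delta^{-1/2}\{\zeta_i^{\otimes2}-\Delta\Sigma(X_{t_i},\beta_0)\}\big).$$
Write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{t_i}]$.

**Lemma 9.** *We have $U_i=\Delta\mu_i(\theta_0)+U_i^0+R_i$, where*
$$\|R_i\|_l\le C_ld_0\Delta,\qquad \|\mathbb E_iR_i\|_l\le C_ld_0\Delta^{3/2}.$$
*For an $\mathcal F_{t_i}$-measurable pair $a$, the variable $\langle a,U_i^0\rangle_{X_{t_i},\beta_0}$ is conditionally centred. Its conditional variance is $\Delta|a|^2_{X_{t_i},\beta_0}$, and its conditional $L^l$ norm is at most $C_l\sqrt\Delta\,|a|_{X_{t_i},\beta_0}$.*

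*Proof.* Take $i=0$ and normalize by $\Sigma_0^{-1/2}$. The increment of $Y$ becomes $\mathcal A+\mathcal M$, with $\mathcal A=\int_0^\Delta\bar b_t\,\mathrm dt$ and $\mathcal M=\int_0^\Delta\bar\sigma_t\,\mathrm dW_t$. The vector $\zeta_0$ becomes $\zeta\sim N(0,\Delta I)$. By A4 and the Burkholder–Davis–Gundy inequality, in every $L^l$,
$$\mathcal A=O(\sqrt{d_0}\,\Delta),\qquad \mathcal A-\Delta\bar b_0=O(\sqrt{d_0}\,\Delta^{3/2}),\qquad \mathcal M-\zeta=O(\sqrt{d_0}\,\Delta),\qquad \zeta=O(\sqrt{d_0\Delta}).$$
These give the bound on $R_0$ and on the vector part of $\mathbb E_0R_0$. For the matrix part, each of
$$\mathbb E_0\mathcal M\mathcal M^\top-\Delta I,\qquad \mathbb E_0\mathcal A\mathcal A^\top,\qquad \mathbb E_0\mathcal A\mathcal M^\top=\mathbb E_0(\mathcal A-\Delta\bar b_0)\mathcal M^\top$$
is $O(d_0\Delta^2)$. The variance formula is a direct Gaussian computation. The last bound follows from equivalence of moments for Gaussian polynomials of degree two. ∎

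### 6.4. Proof of Theorem 1

*Step 1: the first two windows.* By A2, the joint law of the paths on the $K+2$ windows is within $o(1)$ in total variation of the product of their laws. We may therefore take them to be independent stationary solutions, each with its own Brownian motion.

Condition on a value of $\check\theta$ with $|D^{-1}(\check\theta-\theta_0)|_\Gamma\le\rho/2$. Let $\Xi=\Sigma_0^{1/2}\Sigma(X_0,\check\beta)^{-1}\Sigma_0^{1/2}$. Since $\Xi-I=\Xi(I-\Xi^{-1})$, condition A3 gives $\|\Xi-I\|=O(\rho)$ in every $L^l$. Hence, for all pairs $a,a'$,
$$|\langle a,a'\rangle_{X_0,\check\beta}-\langle a,a'\rangle_{X_0,\beta_0}|\le\varkappa\,|a|_{X_0,\beta_0}|a'|_{X_0,\beta_0},\qquad \|\varkappa\|_l\le C_l\rho. \tag{10}$$
By (10) and A3, the matrix $\Gamma^{-1/2}\gamma(X_0,\check\theta)\Gamma^{-1/2}$ satisfies the hypothesis of Lemma 7. Its mean is $I+O(\rho)$ in operator norm. Thus
$$\|\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}-I\|\prec\rho. \tag{11}$$
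Since $L_K/T=1-O(1/\log T)$, this proves (i).

Let $h_0$ solve $\theta(h_0)=\theta_0$. With probability tending to one, the bound on $\check\theta$ holds, (11) holds with a deterministic bound $T^{o(1)}\rho$, and $|h_0|\le1$. It suffices to prove (ii) conditionally, along an arbitrary sequence of values of $\mathbf X^\circ$ with these properties. From now on, $\check\theta$, $\hat\Gamma$ and $h_0$ are deterministic.

*Step 2: expansion on one window.* Fix $k\ge1$. By A3, for unit vectors $u_1,\dots,u_j$ and $h$ on the segment $[0,h_0]$,
$$\|\partial_h^jf_i(h)[u_1,\dots,u_j]\|_l\le C_{j,l}\,\rho^{j-1}. \tag{12}$$
The matrix component gains an extra factor $\Delta^{(j-1)/2}\le1$.

The linear coefficient of $Q_k$ is $\rho^{-1}(\bar\Gamma_k-I)$, where
$$\bar\Gamma_k=\hat\Gamma^{-1/2}\,\mathrm{av}_k\gamma(X_{t_i},\check\theta)\,\hat\Gamma^{-1/2}.$$
Step 1 gives $\|\mathbb E\bar\Gamma_k-I\|\prec\rho$. By (10) and (12), the higher coefficients of $Q_k$ are averages of the kind covered by Lemma 7. Consequently, the coefficients of $Q_k$ form a tame family, and $\|\bar\Gamma_k\|\le2$ with probability tending to one.

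On that event, Cauchy–Schwarz gives, for any pairs $a_i$,
$$|\mathrm{av}_k\,\phi_i(a_i)|^2\le2\,\mathrm{av}_k|a_i|^2_{X_{t_i},\check\beta}.$$
By Lemma 9,
$$\psi_i=\phi_i\big(\rho\Delta f_i(h_0)+U_i^0+R_i\big). \tag{13}$$
Apply the preceding inequality to the Taylor remainder of $f_i(h_0)$, which is $O(\rho^K)$ by (12). Apply it also to $\mathbb E_iR_i/(\rho\Delta)$, which is $O(d_0\sqrt\Delta/\rho)=O(\tau_k\delta)$. We obtain
$$S_k=h_0+\rho Q_k(h_0)+\tau_kM_k+O_p(\rho^K+\tau_k\delta),\qquad M_k=L_k^{-1/2}\sum_i(\psi_i-\mathbb E_i\psi_i), \tag{14}$$
where the sum is over the window.

*Step 3: completion of the martingale.* By (10), (12), (13) and Lemma 9, uniformly over unit vectors $u$,
$$\|u^\top\psi_i\|_l\le C_l\sqrt\Delta,\qquad \|u^\top\mathbb E_i\psi_i\|_l\le C_l\Delta,\qquad \Delta^{-1}\mathbb E\,\mathrm{Var}(u^\top\psi_i\mid\mathcal F_{t_i})=1+O_\prec(\rho). \tag{15}$$
The conditional covariance of $\psi_i$ is a function of $X_{t_i}$. Lemma 7 therefore shows that
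$$\bar V_k=\Delta^{-1}\mathrm{av}_k\,\mathrm{Cov}(\psi_i\mid\mathcal F_{t_i})$$
satisfies $\|\bar V_k-I\|\prec\rho$.

In a Brownian filtration, the martingale $M_k(t)=\mathbb E[M_k\mid\mathcal F_t]$ is continuous. Let $V_k(t)$ be its matrix bracket and $V_k$ the terminal value. The increment of $L_kV_k(t)$ over $[t_i,t_{i+1}]$ has conditional mean $\mathrm{Cov}(\psi_i\mid\mathcal F_{t_i})$. By (15) and the Burkholder–Davis–Gundy inequality, its entries are $O(\Delta)$ in $L^2$. So are the entries of $\psi_i\psi_i^\top$.

Orthogonality of martingale differences now bounds each entry of $V_k-\bar V_k$ and of $\hat V_k-\bar V_k$ in $L^2$ by
$$C\big(\sqrt{\Delta/L_k}+\Delta\big)\prec1/T.$$
The term $\Delta$ accounts for $(\mathbb E_i\psi_i)^{\otimes2}$. In Frobenius norm, therefore,
$$|V_k-\bar V_k|+|\hat V_k-\bar V_k|\prec\mathsf m/T\le\rho^2. \tag{16}$$

Let $\varsigma$ be the first time at which $\|V_k(t)\|=1+\epsilon/2$, or the end of the window if that comes first. Put
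$$\xi_k=M_k(\varsigma)+\big((1+\epsilon)I-V_k(\varsigma)\big)^{1/2}Z_k.$$
The process $\exp(\mathrm iu^\top M_k(t)+\frac12u^\top V_k(t)u)$, stopped at $\varsigma$, is a bounded martingale. Hence $\mathbb Ee^{\mathrm iu^\top\xi_k}=e^{-(1+\epsilon)|u|^2/2}$, that is, $\xi_k\sim N(0,(1+\epsilon)I)$ exactly.

With probability tending to one, $\|V_k\|$ and $\|\hat V_k\|$ are both below $1+\epsilon/2$. On symmetric matrices with eigenvalues at least $\epsilon/2$, the square root is $(2\epsilon)^{-1/2}$-Lipschitz in Frobenius norm. Since $1/\epsilon\le\log T$, (16) gives
$$M_k+\big((1+\epsilon)I-\hat V_k\big)_+^{1/2}Z_k=\xi_k+O_\prec(\rho^2). \tag{17}$$

*Step 4: induction over the windows.* We claim that
$$y_k=h_0+x_k+e_k,\qquad x_k\sim N(0,s_k^2I),\qquad e_k\prec\rho^k+N^{-1/2}, \tag{18}$$
with $(x_k,e_k)$ independent of all later windows and later auxiliary vectors. Note that $1/N\le\tau_k^2\le\log T/N$ and $\lambda_k^{\pm1}\prec1$.

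For $k=0$, take an artificial $x_0\sim N(0,s_0^2I)$ and put $e_0=-h_0-x_0$. Then $e_0\prec1$.

Assume (18) for $k-1$. The triple $(x_{k-1},e_{k-1},g_k)$ is independent of window $k$ and of $Z_k$. By Lemma 6(iii), replacing $y_{k-1}$ by $h_0+x_{k-1}$ changes the last term of (5) by $O_\prec(\rho^k+\rho N^{-1/2})$. Lemma 8, applied to $Q_k/\lambda_k$, then gives
$$\lambda_k\{g_k+\rho F^{(k)}(y_{k-1},g_k)\}=\rho Q_k(h_0)+\lambda_kg_k^*+O_\prec(\rho^k+\rho N^{-1/2}).$$
Given window $k$ and $Z_k$, the vector $\lambda_kg_k^*$ has law $N(0,\epsilon\tau_k^2I)$. It is therefore independent of $\xi_k$, and
$$x_k=\tau_k\xi_k-\lambda_kg_k^*\sim N(0,s_k^2I).$$
Insert the expansion above, (14) and (17) into (5). The term $\rho Q_k(h_0)$ cancels, and $e_k=y_k-h_0-x_k$ satisfies
$$e_k=O_\prec(\rho^k+\rho N^{-1/2})+O_p(\tau_k\delta). \tag{19}$$
This proves (18).

*Step 5: total variation.* Since $\rho^K\le1/T\le\rho\tau_K$, equation (19) gives $|e_K|/\tau_K=O_\prec(\rho)+O_p(\delta)=o_p(\sqrt\epsilon)$. Condition on $(x_K,e_K)$ and compare two Gaussian laws with the same covariance:
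$$d_{\mathrm{TV}}\Big(y_K+\sqrt\epsilon\,\tau_KZ_{K+1},\ N\big(h_0,(1+3\epsilon)\tau_K^2I\big)\Big)\le\mathbb E\min\Big(1,\frac{|e_K|}{\sqrt\epsilon\,\tau_K}\Big)\longrightarrow0.$$
The affine map $h\mapsto\theta(h)$ sends this Gaussian law to $N(\theta_0,\hat G_n^{-1})$. ∎

### 6.5. The remaining proofs

*Proof of Proposition 2.* We use a minimax median-of-means estimator, as in [10]. Write $|\cdot|_*$ for the norm at the current state and at $\beta_*$, and put $\mathcal D(\theta)^2=\mathbb E|\mu_0(\theta)-\mu_0(\theta_0)|_*^2$. Since $\Theta$ is a product, the hypothesis applies to $\alpha$ and $\beta$ separately. Together with A3, it gives
$$\mathcal D(\theta)\asymp|D^{-1}(\theta-\theta_0)|_\Gamma,\qquad \|\mu_0(\theta)-\mu_0(\theta_0)\|_l\le C_l\mathcal D(\theta).$$

Put $\ell=T^{(1-\nu)/2}$ and $r=\ell^{-1/4}$. A fine Euclidean net of $\Theta$, of cardinality $e^{O(\mathsf m\log T)}$, contains a point $\theta^*$ with $\mathcal D(\theta^*)\le r$. Divide $[0,T/\log T]$ into subwindows of duration $\ell$, with gaps $\log^2T$. By A2 we may treat them as independent. Their number is of order $T^{(1+\nu)/2}/\log T$, which is much larger than $\mathsf m\log T$.

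On each subwindow define $\mathfrak L(\theta)=(\ell\Delta)^{-1}\sum_i|U_i-\Delta\mu_i(\theta)|_*^2$, and expand the square. The covariance argument of Lemma 7 controls the quadratic term. Lemma 9 and martingale orthogonality control the linear term. With $\mathcal D=\mathcal D(\theta)$, uniformly in $\theta$,
$$\mathbb E|\mathfrak L(\theta)-\mathfrak L(\theta_0)-\mathcal D^2|\le C\ell^{-1/2}(\mathcal D^2\log T+\mathcal D)=o(\mathcal D^2+r^2).$$
Apply Markov's inequality, Hoeffding's inequality and a union bound. With probability tending to one, for every net point this deviation is at most $(\mathcal D^2+r^2)/2$ on four fifths of the subwindows.

Let $\check\theta$ minimize $\max_{\theta'}\mathrm{median}\{\mathfrak L(\theta)-\mathfrak L(\theta')\}$, with $\theta,\theta'$ in the net. On the above event, the criterion is at most $5r^2/2$ at $\theta^*$. Taking $\theta'=\theta^*$ shows that it is at least $\mathcal D(\check\theta)^2/2-5r^2/2$ at $\check\theta$. Hence $\mathcal D(\check\theta)^2\le10r^2$. ∎

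*Proof of Theorem 3.* Put $T'=(1-\sqrt\epsilon)T$ and $\mathcal I_t=\int_0^t\gamma(X_s)\,\mathrm ds$, noting that $\gamma$ does not depend on $\alpha$. Fix a starting point $x$ and a positive definite matrix $G$. Let $\varsigma$ be the first time at which $G-\mathcal I_t$ is singular, or $T'$ if that comes first.

By Girsanov's theorem, the likelihood ratio of the stopped path with respect to $\alpha=0$ is
$$\exp\big(\alpha^\top\mathcal S_\varsigma-\tfrac12\alpha^\top\mathcal I_\varsigma\alpha\big).$$
Under $\alpha=0$, the process $\mathcal S$ is a continuous local martingale with bracket $\mathcal I$. Given the path, draw
$$u\sim N\big(\mathcal S_\varsigma+(G-\mathcal I_\varsigma)\alpha,\ G-\mathcal I_\varsigma\big).$$
The joint likelihood ratio of the stopped path and $u$ is $\exp(\alpha^\top u-\frac12\alpha^\top G\alpha)$. Thus the conditional law of the stopped path given $u$ does not depend on $\alpha$. Call it $\mathcal K(x,G,u;\cdot)$.

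Under $\alpha=0$ we have $u\sim N(0,G)$, by the argument of Step 3. Under general $\alpha$ it follows that $u\sim N(G\alpha,G)$.

Apply $\mathcal K$ to $(X_0,\hat G_n,\hat G_n\tilde\alpha_n)$. By Theorem 1(ii), up to $o(1)$ in total variation, the output is a fresh solution started at $X_0$ and stopped at $\varsigma$. The unstopped solution is stationary. Lemma 7 gives $\mathcal I_{T'}\le(1+O_\prec(\rho))T'\Gamma$ as quadratic forms. By (11), $\hat G_n\ge(1-C\epsilon)T\Gamma$ with probability tending to one. Hence $\mathbb P(\varsigma=T')\to1$. ∎

*Proof of Corollary 4.* Markov kernels do not increase total variation, which gives (i).

For (ii), we use Theorem 2 of [1]. It states that the above threshold keeps the false discovery rate at most $\mathsf a$ in a fixed-design regression with independent Gaussian errors of equal variance, under two conditions. The statistics $w_j$ must depend only on the augmented Gram matrix and the inner products with the response. Exchanging a column with its knockoff must reverse the sign of the corresponding statistic and leave the others unchanged.

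Both conditions hold here, because the Elastic-Net objective is symmetric in the columns and has a unique minimizer. Apply this result in (3), conditionally on $\hat G_n$. The false discovery proportion lies in $[0,1]$, so (i) transfers the bound. ∎

*Proof of Theorem 5.* (i) We have $Y_{t_{i+1}}=e^{-\Delta}Y_{t_i}+\varepsilon_i$, with independent $\varepsilon_i\sim N(0,v)$ and $v=(1-e^{-2\Delta})/2$. Let $\mathbf y=(Y_{t_i})_{i<n}$. Let $\mathbf X$ be the matrix of the other regressors, and let $\Pi$ project onto its columns. The matrix $\mathbf X$ is independent of $(\mathbf y,\varepsilon)$. The partitioned regression formula gives
$$\tilde\kappa^{(QL)}-1=O(\Delta)+\frac{\mathbf y^\top\Pi\varepsilon-\mathbf y^\top\varepsilon}{\Delta\,\mathbf y^\top(I-\Pi)\mathbf y}.$$
Since $\|\mathrm{Cov}\,\mathbf y\|\le C/\Delta$, we have $\Delta\mathbf y^\top\Pi\mathbf y=O_p(\mathsf p)$. The denominator is therefore $(1+o_p(1))T/2$. Also $\mathbf y^\top\varepsilon=O_p(\sqrt T)$.

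Given $\mathbf X$, the variable $\mathbf y^\top\Pi\varepsilon$ has variance $O(\mathsf p)$ and mean $\mathrm{tr}(\Pi\Upsilon)$, where
$$\Upsilon_{ij}=ve^{-(i-j-1)\Delta}1_{\{j<i\}},\qquad \|\Upsilon\|\le C.$$
By Lemma 7, $\|2\mathbf X^\top\mathbf X/n-I\|=o_p(1)$. Hence
$$\mathrm{tr}(\Pi\Upsilon)=2n^{-1}\mathrm{tr}(\mathbf X^\top\Upsilon\mathbf X)+o_p(\mathsf p).$$
The main term is a sum of $\mathsf p-1$ independent variables with bounded variances. Their common mean tends to $\int_0^\infty e^{-2t}\,\mathrm dt=1/2$. The numerator is thus $(1+o_p(1))\mathsf p/2$, which proves (i).

(ii) Here $\Gamma=I/2$. The two properties of Theorem 1 would imply
$$\frac{T}{2\mathsf p}|\tilde a-a|^2\longrightarrow1\quad\text{in probability, uniformly over }|a|\le R. \tag{20}$$
Give $a$ the prior $N(0,R^2I/(2\mathsf p))$, under which $\mathbb P(|a|\le R)\to1$. Reveal the continuous path and the entire past of $X'$. Then $Y_0$ is one further linear Gaussian observation of $a$. The posterior is Gaussian, with precision $\mathcal I+2\mathsf pR^{-2}I$ plus a positive semidefinite matrix of rank one, where $\mathcal I=\int_0^T(X'_t)^{\otimes2}\,\mathrm dt$.

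Let $\omega_j$ be the eigenvalues of $2\mathcal I/T$, and put $z=4\mathsf p/(TR^2)$. By Anderson's inequality and eigenvalue interlacing, the loss in (20) stochastically dominates
$$\mathsf p^{-1}\sum_j(\omega_j+z)^{-1}+o_p(1).$$

Direct computation gives $\mathsf p^{-1}\sum_j\omega_j\to1$ in probability and $\mathbb E\,\mathsf p^{-1}\sum_j(\omega_j-1)^2\to c$. For a unit vector $u$, the variable $u^\top\mathcal Iu$ is a Gaussian quadratic form with weights in $[0,1]$ summing to $T/2$. Thus $\mathbb Ee^{u^\top\mathcal Iu/4}\le e^{T/4}$, and a net of the sphere shows that $\max_j\omega_j$ has bounded moments of every order.

By the Paley–Zygmund inequality, the event
$$\mathsf p^{-1}\sum_j(\omega_j-1)^2\ge c/2,\qquad \max_j\omega_j\le C$$
has probability bounded away from zero, for a constant $C$ independent of $R$. On this event,
$$\frac1{\mathsf p}\sum_j\frac1{\omega_j+z}\ge\frac1{1+z}+\frac{c}{2(1+z)^2(C+z)}-o_p(1).$$
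For large $R$, the right side exceeds $1$ by a fixed amount. This contradicts (20). ∎
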